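\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Km}{\mathbb{K}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Tf}{\mathcal{T}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\vv}{\mathsf{v}}
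\newcommand{\ip}[1]{\langle #1\rangle}

\title{Transformers of Sublinear Bandwidth Must Implement\\ Functional Gradient Descent to Minimize the In-Context Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cheng, Chen and Sra showed that non-linear Transformers can run gradient descent in function space, and asked whether doing so is globally optimal. We answer this question at every fixed depth $L$, for rotation-invariant Gaussian processes on the sphere in $\R^d$ with $n\asymp d^k$ demonstrations. As $d\to\infty$, the optimal in-context loss is given by $L$ iterations of a scalar recursion, and the excess loss of a Transformer equals its mean squared distance from $L$ steps of functional gradient descent. (If the kernel has components of degree below $k$, we determine the optimal loss up to one layer.) We prove this for two classes. The first is the sparse attention-only model of Cheng et al., with noisy labels, arbitrary entrywise activations and unbounded weights. The second allows softmax attention with bounded logits, arbitrary MLPs and unlimited width. Its attention layers write at most $d^{1-\varepsilon}$ numbers of limited precision to each token, and the exponent $1$ cannot be raised in general.
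\end{abstract}

\section{Introduction}

A trained Transformer can infer a function from examples placed in its prompt \citep{garg}. A leading explanation of this in-context learning is that the layers execute an optimization algorithm \citep{akyurek,oswald}. For non-linear functions, \citet{cheng} proposed a candidate: when the attention activation is a kernel, each layer can take one gradient step in the corresponding function space. They showed that this procedure approaches the Bayes predictor of the matching Gaussian process as the depth grows, and they found stationary points of the in-context loss of this form. They left open whether these points are global minima, and whether the matching activation is best at finite depth.

There is reason for doubt. In linear regression, layers that also rewrite the covariates implement GD++, which is much faster than gradient descent \citep{oswald,vladymyrov}, and trained models can resemble second-order methods \citep{fu}. Once MLPs and label-dependent attention are allowed, it is not clear that a layer is worth any bounded number of gradient steps. So we ask:
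\begin{enumerate}
\item[(Q1)] \emph{What is the smallest in-context loss that $L$ non-linear layers can reach?}
\item[(Q2)] \emph{Which predictor does a Transformer compute when it reaches that loss?}
\end{enumerate}
We answer both questions in high dimension. The relevant resource is the amount of information that an attention layer writes to each token, which we call its \emph{bandwidth}. Functional gradient descent writes one number, and GD++ writes about $d$. We show that with bandwidth up to $d^{1-\varepsilon}$, a layer is worth exactly one optimally tuned step of functional gradient descent, however large the MLPs and the query and key dimensions are. Moreover, no other predictor reaches the same loss.

\subsection{Main Contributions}
Let $k$ be the degree that the prompt is just long enough to learn. Let $\alpha$ be the number of demonstrations per degree-$k$ coefficient, and let $\nu$ be the variance of the label noise and the higher degrees. Define
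\begin{equation}\label{e:rec}
e_0=1,\qquad \frac1{e_{\ell}}=1+\frac{\alpha}{\nu+e_{\ell-1}}.
\end{equation}
Call the kernel \emph{reduced} if it has no components of degree below $k$.
\begin{enumerate}
\item In Proposition \ref{p:upper}, we give explicit step sizes for which the construction of \citet{cheng} has loss $\nu+e_L+o(1)$. This takes $L$ layers for a reduced kernel and $L+1$ layers otherwise.
\item In Theorem \ref{t:sparse}, we show that no choice of weights, heads or entrywise activations in their sparse model does better. For reduced kernels, every near-minimizer makes the same predictions as functional gradient descent.
\item In Theorem \ref{t:main}, our main result, we prove the same statements for all Transformers of bandwidth at most $d^{1-\varepsilon}$. The bound is unconditional, and it allows bidirectional attention and arbitrary token-wise computation.
\item In Proposition \ref{p:threshold}, we show that Theorem \ref{t:main} fails at bandwidth $d^{1+\varepsilon}$ when $k=1$. For $k\ge2$, extending it to that bandwidth would give a superlinear lower bound for circuits of logarithmic depth.
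\end{enumerate}

\begin{center}
\begin{tabular}{l|lll|l}
Result & Attention & Token-wise maps & Arithmetic & Conclusion\\ \hline
Prop.\ \ref{p:upper} & matching kernel & none & exact or noisy & loss $\nu+e_L$ is attained\\
Thm.\ \ref{t:sparse} & any entrywise activation & none & exact & optimal and unique\\
Thm.\ \ref{t:main} & bandwidth $d^{1-\varepsilon}$ & arbitrary & noisy & optimal and unique\\
Prop.\ \ref{p:threshold} & bandwidth $d^{1+\varepsilon}$ & arbitrary & noisy & not optimal for $k=1$
\end{tabular}
\end{center}

\subsection{Related Work}

Global minimizers of the in-context loss are known for one linear attention layer \citep{ahn,mahankali,zhang} and for looped linear attention \citep{gatmiryA}. \citet{bordelon} solve a model of deep linear attention in the proportional limit. For non-linear functions, later work has extended the construction of \citet{cheng} to softmax attention and to manifolds \citep{dragutinovic,yan,tandon}, and has shown that Transformers of growing depth attain minimax rates \citep{ching}. These works do not determine the best network of a given depth.

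The closest lower bounds are those of \citet{gatmiryB} for linear attention and of \citet{young} for Transformer neural processes. The latter linearizes the network at zero labels, and obtains a depth bound of the order of the Chebyshev iteration on a designed family of kernel matrices. Both arguments reduce to polynomial approximation. Our bound concerns the average loss, has the exact constant, and allows networks that are not even continuous. Communication arguments for Transformers appear in \citet{sanford}, whose multi-layer bounds are conditional, and in \citet{cpw}, who treat causal models on a composition task. \citet{raj} view linear attention as distributed inference under a communication budget.

The recursion \eqref{e:rec} is the state evolution of approximate message passing for a Gaussian prior \citep{bayati}. State evolution is known to bound the error of first-order methods on Gaussian designs \citep{celentano} and of low-degree polynomials in spiked matrix models \citep{mw}. The kernel matrices we use have a Marchenko--Pastur limit \citep{luyau,misiakiewicz}, and our expansion over paths follows \citet{baiyin}. The proof of Theorem \ref{t:main} borrows three further tools: Nystr\"om approximation \citep{alaoui}, Fisher information for blackboard protocols combined with the van Trees inequality \citep{barnes,gill}, and the use of weak side information to decorrelate a posterior \citep{montanari}.

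\section{Setup: In-context learning of Gaussian processes}

\paragraph{Input data.}
The covariates $x_1,\dots,x_{n+1}$ are independent and uniform on the unit sphere of $\R^d$. Given the covariates, the labels $y_1,\dots,y_{n+1}$ are centered Gaussian with covariances $\K(x_i,x_j)$, where
\[
\K(x,x')=\sum_{j\ge0}\lambda_jQ_j(\ip{x,x'})+\sigma^2\mathbf 1\{x=x'\},\qquad\lambda_j\ge0 .
\]
Here $Q_j$ is the Gegenbauer polynomial of degree $j$ with $Q_j(1)=1$. Every continuous rotation-invariant kernel has such an expansion, and $\sigma^2$ is the label noise. Let $N_j\asymp d^j$ be the dimension of the space of spherical harmonics of degree $j$. Fix $k\ge1$ and put
\[
N=N_k,\qquad\alpha=\frac nN,\qquad\nu=\sigma^2+\sum_{j>k}\lambda_j,\qquad\sigma_0^2=\sigma^2+\sum_{j>2k}\lambda_j .
\]

\begin{assumption}\label{a:data}
The labels are scaled so that $\lambda_k=1$. For a constant $C_0$, we have $1/C_0\le\alpha\le C_0$, $\K(x,x)\le C_0$ and $\sigma_0^2\ge1/C_0$.
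\end{assumption}

This assumption holds throughout. After scaling, it covers the noiseless kernel $\exp\ip{x,x'}$ of \citet{cheng} for every $k$. It also covers noisy polynomials of degree $k$. The kernel is reduced if $\lambda_j=0$ for all $j<k$. We let $d\to\infty$ with $k$, $C_0$, the depth $L$ and $\varepsilon\in(0,1/2)$ fixed. Implicit constants and $o(1)$ terms depend only on these four quantities, and never on the network.

\paragraph{Two classes of Transformers.}
A network sees the demonstrations $(x_i,y_i)_{i\le n}$ and the query $x_{n+1}$. As in \citet{cheng}, no token attends to the query.

\begin{definition}[Sparse Transformers]
A network in $\Sp_L$ is given by measurable functions $h_1,\dots,h_L$. Starting from $Y^0=(y_1,\dots,y_n,0)$, it computes
\[
Y^{\ell}_i=Y^{\ell-1}_i+\sum_{j=1}^nh_\ell(x_j,x_i)\,Y^{\ell-1}_j,\qquad i\le n+1,
\]
and predicts $-Y^L_{n+1}$.
\end{definition}

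\begin{definition}[Transformers of bandwidth $b$]\label{d:band}
In a network in $\Tf_L(b)$, token $i$ keeps a history $z_i$. Initially this is $(i,x_i,y_i)$, with the label omitted for the query. Each of the $L$ layers appends the following to every history.
\begin{enumerate}
\item The outputs of at most $b$ heads. Head $a$ has measurable maps $\qq_a,\kk_a$ from histories to the unit ball of $\ell^2$, and a measurable real-valued map $\vv_a$. Its output at token $i$ is
\begin{equation}\label{e:head}
\sum_{j=1}^nM_{ij}\ip{\qq_a(z_i),\kk_a(z_j)}\,\vv_a(z_j)+\zeta_{ia}.
\end{equation}
The $\zeta_{ia}$ are fresh independent standard Gaussians, and the mask is $M_{ij}=1$ or $M_{ij}=\mathbf 1\{j\le i\}$. In each layer the values satisfy $\frac1n\sum_a\sum_{j\le n}\E\,\vv_a(z_j)^2\le b$.
\item A string of $b$ bits from each demonstration, computed from its history.
\end{enumerate}
The prediction is any measurable function of the final history of the query.
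\end{definition}

Any residual stream is a function of the history, so MLPs, normalization layers and positional encodings of any size are included. Multiplying the values by $1/\delta$ has the same effect as reducing the noise to size $\delta$. Some limit on precision is necessary here, because with arbitrary token-wise maps one exact real number could carry the whole prompt.

\paragraph{The in-context loss.}
We identify a network with its prediction $F$, and write $\loss(F)=\E(F-y_{n+1})^2$.

\subsection{Examples of Attention Modules}

\begin{example}[Linear, ReLU and exponential attention]
Take $h_\ell(x,x')=\sum_sr^s_\ell\,\tilde h^s(B^s_\ell x,C^s_\ell x')$. Then $\Sp_L$ contains the multi-head model of \citet{cheng} under their sparsity constraint $A_\ell=0$, for all weights and all activations that act entry by entry.
\end{example}

\begin{example}[Softmax attention with MLPs]
For vectors of any dimension and of norm at most $R$, the power series of the exponential gives $\exp\ip{u,u'}=\exp(R^2)\ip{\qq(u),\kk(u')}$ with $\qq(u),\kk(u')$ in the unit ball. So the numerators and denominators of softmax attention have the form \eqref{e:head}. Suppose a layer has total value dimension $D$ and value entries bounded by $V\ge1$, and computes these sums with Gaussian errors of size $\delta\le1$. Its bandwidth is at most $2DV^2\exp(2R^2)/\delta^2$, which is $O(d^{7/8})$ if $D,V,\exp(R^2),1/\delta\le d^{1/8}$. The errors enter before the normalization, so their effect on the softmax output carries a factor $1/n$.
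\end{example}

\begin{example}[Narrow heads of any kind]
The bit strings in Definition \ref{d:band} cover every mixing layer whose keys and values occupy at most $b$ bits per token. This includes hard attention with such keys and values.
\end{example}

\section{Functional gradient descent attains the loss $\nu+e_L$}

Functional gradient descent starts from $f_0=0$ and iterates
\begin{equation}\label{e:fgd}
f_\ell=f_{\ell-1}+r_\ell\sum_{i=1}^n\bigl(y_i-f_{\ell-1}(x_i)\bigr)\K(\cdot,x_i).
\end{equation}
As \citet{cheng} showed, the choice $h_\ell=-r_\ell\K$ makes a network in $\Sp_L$ predict $f_L(x_{n+1})$. We always use the step sizes
\[
r_\ell=\frac1{\nu+t_\ell},\qquad t_\ell=1+\alpha+2\sqrt\alpha\,\cos\frac{\ell\pi}{L+1},\qquad\ell=1,\dots,L .
\]
The $t_\ell$ are the zeros of the polynomial $\pi_L$ defined by
\begin{equation}\label{e:pi}
\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_{\ell+1}(t)=(t-1-\alpha)\pi_\ell(t)-\alpha\pi_{\ell-1}(t).
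\end{equation}

\begin{proposition}\label{p:upper}
\begin{enumerate}
\item[(A)] If $\K$ is reduced, then $f_L(x_{n+1})$ has loss $\nu+e_L+o(1)$. Some $F^\star\in\Tf_L(d^\varepsilon)$ satisfies $\E(F^\star-f_L(x_{n+1}))^2=o(1)$.
\item[(B)] For any $\K$, both $\Sp_{L+1}$ and $\Tf_{L+1}(d^\varepsilon)$ contain a network with loss $\nu+e_L+o(1)$.
\end{enumerate}
\end{proposition}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The notation $Z\prec a$ means that $\|Z\|_{L^p}\le d^{o(1)}a$ for every fixed $p$. In that case, for any $c>0$, the event $|Z|>d^ca$ has superpolynomially small probability. Hence a factor $\prec1$ changes a polynomial $L^2$ bound only by $d^{o(1)}$, provided fourth moments are polynomially bounded, as they always will be.

\begin{proof}[Proof of Proposition \ref{p:upper}]
(A) Let $\Km=(\K(x_i,x_j))_{i,j\le n}$ and $\kv=(\K(x_i,x_{n+1}))_{i\le n}$. Let $K$ and $T_0$ be the same matrix and vector for the kernel $Q_k$. Lemma \ref{l:kernel}, applied to all $n+1$ points, gives
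\begin{equation}\label{e:approx}
\|K\|+|T_0|\prec1,\qquad\|\Km-K-\nu I\|+|\kv-T_0|\prec d^{-1/2}.
\end{equation}
If $w\in\R^n$ depends only on the covariates and $y=(y_i)_{i\le n}$, then
\begin{equation}\label{e:quad}
\loss(w^\top y)=1+\nu-2\E\,w^\top\kv+\E\,w^\top\Km w .
\end{equation}
Define a polynomial $q$ of degree $L-1$ by
\begin{equation}\label{e:q}
1-(t+\nu)q(t)=\prod_{\ell=1}^L\bigl(1-r_\ell(t+\nu)\bigr)=\frac{\pi_L(t)}{\pi_L(-\nu)} .
\end{equation}
Unrolling \eqref{e:fgd} gives $f_L(x_{n+1})=w_\star^\top y$ with $w_\star=q(\Km-\nu I)\kv$. By \eqref{e:approx} and \eqref{e:quad}, its loss is $1+\nu-\E\,T_0^\top g(K)T_0+o(1)$, where $g=2q-(t+\nu)q^2$.

Let $\omega$ be the probability measure for which the $\pi_\ell$ are orthogonal. Lemma \ref{l:paths} gives $\E\,T_0^\top\pi_\ell(K)T_0=\alpha\mathbf 1\{\ell=0\}+o(1)$. Expanding $g$ in the $\pi_\ell$, we get $\E\,T_0^\top g(K)T_0=\alpha\int g\,d\omega+o(1)$. Now $g$ has degree $2L-1$ and $g(t_\ell)=1/(t_\ell+\nu)$. Gauss quadrature (fact (F5) in Appendix \ref{s:background}) therefore gives
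\[
\int g\,d\omega=[(\mathsf J_L+\nu I)^{-1}]_{11}=:c_L,
\]
where $\mathsf J_L$ is the $L\times L$ tridiagonal matrix with diagonal $1+\alpha$ and off-diagonal $\sqrt\alpha$. A Schur complement shows that $c_L=1/(1+\alpha+\nu-\alpha c_{L-1})$, with $c_0=0$. So $1-\alpha c_L$ satisfies \eqref{e:rec} and equals $e_L$.

For $F^\star$, compute the continuous part of $\K$ with one head, and add the $\sigma^2$ term token-wise. Scale the values up by $d^{\varepsilon/3}$. By \eqref{e:approx} the bandwidth is $d^{2\varepsilon/3+o(1)}$. The noise now has size $O(d^{-\varepsilon/3})$. It reaches the output through weight vectors that are independent of it and have norm $\prec1$, so its effect is $o(1)$.

(B) Write $y_i=f_<(x_i)+y_i'$, where $f_<$ is the part of degree below $k$. Let $H=\sum_{j<k}N_jQ_j$, which is the reproducing kernel of those degrees and satisfies $H(x,x)=O(n/d)$. Use $h_1=-H/n$. This subtracts $\hat f(x_i)=\frac1n\sum_jy_jH(x_j,x_i)$ from each entry of $Y^0$. Given $x_i$ and the random function, the terms with $j\ne i$ are independent with mean $f_<(x_i)$. Their second moment is $O(n/d)$ on average. So $\xi_i=f_<(x_i)-\hat f(x_i)$ satisfies $\E\xi_i^2=O(1/d)$ for $i\le n+1$.

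Now run (A) with the reduced part of $\K$. The error is that of (A) for the labels $y'$, plus $w_\star^\top\xi-\xi_{n+1}$, where $\xi=(\xi_i)_{i\le n}$. The vector $\xi$ does not depend on $x_{n+1}$, and $\E_{x_{n+1}}\kv\kv^\top\preceq C_0\Km/N$. Thus $\E(w_\star^\top\xi)^2\le d^{-1+o(1)}$. Attention noise is handled as in (A).
\end{proof}

\subsection{Case Study: Softmax attention}
Softmax heads can replace the kernel head in (A). Let $\tau=d^{-\varepsilon/6}$. Take two heads with the same values $v_j$, one with logits $\tau K_{ij}$ and one with logits $0$. Let $\bar v$ be the mean value. The difference of the two outputs, multiplied by $n/\tau$, is
\[
\frac{n}{\sum_j\exp(\tau K_{ij})}\sum_j\frac{\exp(\tau K_{ij})-1}{\tau}\,(v_j-\bar v)=(1+O(\tau))\sum_j\bigl(K_{ij}+O(\tau K_{ij}^2)\bigr)(v_j-\bar v).
\]
By \eqref{e:approx}, $\sum_jK_{ij}^2\prec1$, and the residuals in \eqref{e:fgd} have mean $\bar v\prec n^{-1/2}$. So the pair of heads multiplies the residuals by $K$, with root mean square error $d^{-\varepsilon/6+o(1)}$. A token-wise map supplies the remaining term $\nu I$ of $\Km$.

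\section{Optimization Landscape Results}

We now show that Proposition \ref{p:upper} cannot be improved, and we identify the near-minimizers.

\subsection{Theorem \ref{t:sparse}: Functional gradient descent is the global minimum of the sparse model}

\begin{theorem}\label{t:sparse}
Suppose that $\sigma^2\ge1/C_0$. Let $F\in\Sp_L$ have finite loss.
\begin{enumerate}
\item[(A)] $\loss(F)\ge\nu+e_L-o(1)$.
\item[(B)] If $\K$ is reduced, then
\begin{equation}\label{e:pyth}
\loss(F)=\nu+e_L+(1+o(1))\,\E\bigl(F-f_L(x_{n+1})\bigr)^2+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{s:sparse}. For reduced kernels and entrywise activations, this answers both questions left open by \citet{cheng}. Identity query and key matrices are asymptotically globally optimal, and the matching activation is asymptotically best at every fixed depth.

\subsection{Theorem \ref{t:main}: It remains the global minimum with softmax and arbitrary MLPs}

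\begin{theorem}\label{t:main}
Let $b\le d^{1-\varepsilon}$, and let $F\in\Tf_L(b)$ have finite loss.
\begin{enumerate}
\item[(A)] $\loss(F)\ge\nu+e_L-O(d^{-\varepsilon/60})$.
\item[(B)] If $\K$ is reduced, then \eqref{e:pyth} holds.
\end{enumerate}
\end{theorem}

Let $d^\varepsilon\le b\le d^{1-\varepsilon}$. Up to $o(1)$, the optimal loss over $\Tf_L(b)$ is then $\nu+e_L$ for a reduced kernel, and lies between $\nu+e_L$ and $\nu+e_{L-1}$ for any kernel. By \eqref{e:pyth}, minimizing the in-context loss is asymptotically the same as fitting the output of functional gradient descent. Any training method that approaches the minimum must therefore produce that predictor.

The sequence $e_L$ is strictly decreasing. So for reduced kernels, no increase in MLP size or in query and key dimension makes up for one missing layer. The depth required can be large. At $\alpha=1$, the recursion gives $e_L\ge1/(L+1)$ and $\lim_Le_L\le\sqrt\nu$. Coming within a constant factor of the Bayes loss then takes $\Omega(\nu^{-1/2})$ layers.

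The proof, in Appendix \ref{s:main}, has two parts. First we split the demonstrations among $m$ players, and simulate each layer by one round of public messages. The players cannot afford to send their keys, which may contain all the covariates. Instead, a small random set of tokens is made public. The attention matrix then splits into a part of low rank and a part of small operator norm, and the second part can be sent through a very noisy channel. Outside a rare event, the simulation is exact in distribution. This is why the token-wise maps need no regularity.

Second, we bound the Fisher information that the messages carry about the unknown function. Suppose the messages so far leave an error $e$. A player cannot separate this error from the noise in its labels, so its $n_0$ demonstrations are worth $n_0/(\nu+e)$ rather than $n_0/\nu$. To do better it would have to describe its covariates, and the messages are too short for that. Summing over the players gives \eqref{e:rec}.

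\subsection{The threshold at bandwidth $d$}

\begin{proposition}\label{p:threshold}
\begin{enumerate}
\item[(A)] Let $k=1$ and $\K(x,x')=\ip{x,x'}+\sigma^2\mathbf 1\{x=x'\}$. Some network in $\Tf_2(d^{1+\varepsilon})$ has loss $\nu+e_3+o(1)$.
\item[(B)] Let $k$ be arbitrary, and round each demonstration to $O(d\log d)$ bits. Suppose a Boolean circuit of fan-in two, size $O(nd\log d)$ and depth $O(\log d)$ maps these bits to numbers $|c_i|\le d^{1/4}$ of $O(\log d)$ bits each, such that $\sum_ic_i\K(x_i,x_{n+1})$ has the Bayes loss up to $o(1)$. Then for some constant $L$, a network in $\Tf_L(d^{1+\varepsilon})$ has loss at most $\nu+e_{L+1}+o(1)$.
\end{enumerate}
\end{proposition}

Part (A) uses the mechanism of GD++. By (B), extending Theorem \ref{t:main} to bandwidth $d^{1+\varepsilon}$ would show that kernel regression has no circuits of linear size and logarithmic depth. Proving such a bound for an explicit function is a long-standing problem \citep{valiant}.

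\begin{proof}
(A) Let $S=\sum_{j\le n}x_jx_j^\top$, $z=\sum_{j\le n}y_jx_j$ and $x=x_{n+1}$. Then $f_3(x)$ is a linear combination of $x^\top z$, $x^\top Sz$ and $x^\top S^2z$. All heads use the keys $x_j$. In the first layer, one head gives token $i$ the number $x_i^\top z$. Another $d$ heads, whose values are the coordinates of $x_j$, give the query the vector $Sx$. The second layer uses the values $x_j^\top z$ with the queries $x$ and $d^{-\varepsilon/6}Sx$, the latter projected to the unit ball. This gives the other two terms. Scale the coordinate values by $d^{1/2+\varepsilon/3}$ and the others by $d^{\varepsilon/3}$. Since $\|S\|\prec1$ and $|z|\prec\sqrt d$, the noise changes the output by $o(1)$, and the bandwidth is $O(d^{1+2\varepsilon/3})$.

(B) Assign $O(d\log d)$ gates to each demonstration, including its own inputs and outputs. Cut the circuit into $O(1)$ bands of depth $\lfloor\frac\varepsilon2\log_2d\rfloor$. To evaluate its gates in one band, a token needs $O(d^{1+\varepsilon/2}\log d)$ bits from earlier bands. It fetches one bit per head. Its query is the basis vector of the requested gate. The product of key and value at token $j$ is $\log d$ times the vector of requested bits that $j$ holds. Each head has $\sum_j\vv(z_j)^2\le n\log^2d$, and rounding removes the noise except with superpolynomially small probability. A last layer, with values $d^{\varepsilon/3}c_j$, forms the prediction. The Bayes loss is at most $\nu+e_{L+1}+o(1)$ by Proposition \ref{p:upper}.
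\end{proof}

\section{Summary and Future Directions}
For two broad classes of non-linear Transformers, we determined the optimal in-context loss at every fixed depth, exactly for reduced kernels and up to one layer otherwise. For reduced kernels, functional gradient descent is the only predictor that attains it. Several questions remain open.
\begin{itemize}
\item \textbf{Full covariate transformations.} Theorem \ref{t:main} covers updates of the covariates that have low rank. It does not cover the full-rank stationary points of \citet{cheng}. We do not know whether those help when $k\ge2$.
\item \textbf{Sharp softmax attention.} Softmax heads with both unbounded logits and wide keys lie outside our two classes.
\item \textbf{The last layer.} When the kernel is not reduced, our two bounds differ by one layer.
\item \textbf{Training.} We describe the global minimum, but do not show that a training algorithm reaches it.
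\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Ahn et al.(2023)]{ahn} K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
\bibitem[Aky\"urek et al.(2023)]{akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
\bibitem[Alaoui and Mahoney(2015)]{alaoui} A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
\bibitem[Bai and Yin(1993)]{baiyin} Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab., 1993.
\bibitem[Barnes et al.(2019)]{barnes} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.
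\bibitem[Bayati and Montanari(2011)]{bayati} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
\bibitem[Beckner(1992)]{beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.
\bibitem[Bordelon et al.(2025)]{bordelon} B. Bordelon, M. Letey, C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098.
\bibitem[Celentano et al.(2020)]{celentano} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
\bibitem[Chen et al.(2012)]{cgt} R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. Information and Inference, 2012.
\bibitem[Chen et al.(2024)]{cpw} L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
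\bibitem[Cheng et al.(2023)]{cheng} X. Cheng, Y. Chen, S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. arXiv:2312.06528.
\bibitem[Ching et al.(2026)]{ching} M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood, R. Samworth. Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014.
\bibitem[Dragutinovi\'c et al.(2025)]{dragutinovic} S. Dragutinovi\'c, A. Saxe, A. Singh. Softmax $\ge$ linear: Transformers may learn to classify in-context by kernel gradient descent. Preprint, 2025.
\bibitem[Fu et al.(2024)]{fu} D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. NeurIPS, 2024.
\bibitem[Garg et al.(2022)]{garg} S. Garg, D. Tsipras, P. Liang, G. Valiant. What can Transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
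\bibitem[Gatmiry et al.(2024a)]{gatmiryA} K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped Transformers learn to implement multi-step gradient descent for in-context learning? ICML, 2024.
\bibitem[Gatmiry et al.(2024b)]{gatmiryB} K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. Preprint, 2024.
\bibitem[Gill and Levit(1995)]{gill} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, 1995.
\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[Lu and Yau(2022)]{luyau} Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
\bibitem[Mahankali et al.(2024)]{mahankali} A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
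\bibitem[Misiakiewicz(2022)]{misiakiewicz} T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
\bibitem[Montanari(2008)]{montanari} A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
\bibitem[Montanari and Wein(2022)]{mw} A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
\bibitem[Payar\'o and Palomar(2009)]{payaro} M. Payar\'o, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.
\bibitem[Raj and Reddy(2026)]{raj} R. Raj, G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep Transformers. arXiv:2606.16694.
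\bibitem[Sanford et al.(2024)]{sanford} C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
\bibitem[Tandon et al.(2026)]{tandon} K. Tandon, T. Bhatia, J. Cervino, N. Azizan. In-context learning as geometry-aware gradient descent. arXiv:2612.10026.
\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem[Valiant(1977)]{valiant} L. Valiant. Graph-theoretic arguments in low-level complexity. MFCS, 1977.
\bibitem[Vladymyrov et al.(2024)]{vladymyrov} M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear Transformers are versatile in-context learners. NeurIPS, 2024.
\bibitem[von Oswald et al.(2023)]{oswald} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem[Yan et al.(2026)]{yan} M. Yan, D. Li, C. Kulick, S. Tang. Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475.
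\bibitem[Young(2026)]{young} R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210.
\bibitem[Zhang et al.(2024)]{zhang} R. Zhang, S. Frei, P. Bartlett. Trained Transformers learn linear models in-context. JMLR, 2024.
\end{thebibliography}

\appendix

\section{Kernel Matrices on the Sphere}

Facts (F1)--(F5) are stated in Appendix \ref{s:background}. Let $\psi_j$ be the feature map of $Q_j$ from (F1). For a list $X$ of points, $Q_j[X]$ denotes the kernel matrix.

\begin{lemma}\label{l:kernel}
Fix $j\ge1$, and let $X$ consist of $s=O(N_j)$ independent uniform points. Then $\|Q_j[X]-I\|\prec\sqrt{s/N_j}$. If $s=O(N)$, then $\|\sum_{j>k}\lambda_j(Q_j[X]-I)\|\prec d^{-1/2}$.
\end{lemma}

\begin{proof}
The moment inequality in (F2), applied to the matrices $\psi_j(x_i)\psi_j(x_i)^\top$, gives $\|Q_j[X]\|\prec1$. The matrix $Q_j[X]-I$ has zero diagonal. It is therefore four times the average, over subsets $U\subseteq[s]$, of its $U\times U^c$ block padded with zeros. Fix $U$ and condition on the points $X_U$. The columns $c_i$ of the block are independent, with $\E\,c_ic_i^\top=Q_j[X_U]/N_j$. Also $\max_i|c_i|^2\prec s/N_j$ by (F1). A second use of (F2) gives $\|\sum_ic_ic_i^\top\|\prec s/N_j$, which proves the first claim.

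For the second claim, fix $p\ge2$ and choose a constant $j_0$ with $s^2N_{j_0}^{-1/p}\le1/d$. For $j\ge j_0$, each off-diagonal entry has $\E|Q_j|^p\le\E Q_j^2\le1/N_{j_0}$. So $\|Q_j[X]-I\|$ has $L^p$ norm at most $1/d$. The first claim handles $k<j<j_0$.
\end{proof}

Write $\phi_i=\psi_k(x_i)$ and $W_i=\phi_i\phi_i^\top-I/N$, so that $\E W_i=0$. Define $T_\ell\in\R^n$ by
\begin{equation}\label{e:T}
T_\ell(i)=\sum_{j_1,\dots,j_\ell}\phi_i^\top W_{j_1}\cdots W_{j_\ell}\phi_{n+1},
\end{equation}
where $j_1,\dots,j_\ell$ are distinct elements of $[n]\setminus\{i\}$. For $\ell=0$ this is the vector $T_0$ used above. Put $T_{-1}=0$.

\begin{lemma}\label{l:paths}
For fixed $\ell$, we have $\E|\pi_\ell(K)T_0-T_\ell|^2\le d^{o(1)}/N$ and $\E\,T_0^\top T_\ell=\alpha\mathbf 1\{\ell=0\}$.
\end{lemma}

\begin{proof}
The second claim follows from $\E W_j=0$ and $\E Q_k^2=1/N$. For the first, we need two estimates.

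Let $j_1,\dots,j_r$ be distinct and different from $i$ and $i'$, and allow $i=i'$ only if $r\ge1$. Then for fixed $p$,
\begin{equation}\label{e:word}
\|\phi_i^\top W_{j_1}\cdots W_{j_r}\phi_{i'}\|_{L^p}=O(N^{-(r+1)/2}).
\end{equation}
To see this, expand each $W_j$. A term that keeps $s$ rank-one factors is $\pm N^{-(r-s)}$ times a product of $s+1$ values of $Q_k$ at pairs of distinct points. H\"older's inequality and (F1) bound it. The only exception is $s=0$ and $i=i'$, where the term is $\pm N^{-r}$.

Next, consider a sum over $r$ distinct indices in which each summand has conditional mean zero in each of those indices. Summands with different index sets are orthogonal. So the sum has $L^2$ norm $O(n^{r/2})$ times that of one summand. In particular $\|T_\ell(i)\|_{L^2}=O(N^{-1/2})$.

Now write
\[
(KT_\ell)(i)=T_\ell(i)+\sum_{j\ne i}\ \sum_{j_1,\dots,j_\ell\ne j}\phi_i^\top(W_j+I/N)W_{j_1}\cdots W_{j_\ell}\phi_{n+1}.
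\]
The tuples that avoid $i$ contribute $T_{\ell+1}(i)+\frac{n-1-\ell}NT_\ell(i)$. Since $\phi_i^\top W_i=(1-1/N)\phi_i^\top$, the terms that use $I/N$ and have $j_1=i$ contribute $\frac{n-\ell}N(1-\frac1N)T_{\ell-1}(i)$. What remains is a bounded number of sums, with bounded coefficients, of terms
\[
\phi_i^\top W_{a_1}\cdots W_{a_r}\,W_i\,W_{a_{r+1}}\cdots W_{a_{r+s}}\phi_{n+1},\qquad r\ge1,
\]
over distinct $a_1,\dots,a_{r+s}\ne i$. Expanding $W_i$ and using \eqref{e:word}, each term has $L^2$ norm $O(N^{-(r+s+2)/2})$. So each sum has $L^2$ norm $O(1/N)$. Hence
\[
\E\bigl|KT_\ell-T_{\ell+1}-(1+\alpha)T_\ell-\alpha T_{\ell-1}\bigr|^2=O(1/N).
\]
Compare with \eqref{e:pi} and use induction on $\ell$, together with $\|K\|\prec1$.
\end{proof}

\section{Theorem \ref{t:sparse}: Global optimality in the sparse model}\label{s:sparse}

\begin{proof}[Proof of Theorem \ref{t:sparse}]
Unrolling the network gives $F=w^\top y$. Here $w_i$ is a sum over walks of length at most $L$ from $i$ to $n+1$. Each term depends on $x_i$, on $x_{n+1}$, and on at most $L-1$ other covariates. The loss of a linear predictor is additive over independent centered components of the labels. Deleting the degrees below $k$ can thus only lower it, and it suffices to prove (B).

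Since the loss is finite and $\sigma>0$, we have $\E|w|^2<\infty$. Take a summand of $T_L(i)$, with indices $j_1,\dots,j_L$. Let $\partial_j$ subtract from a function its value after $x_j$ is independently resampled. The summand has conditional mean zero in each $x_{j_r}$, so its expected product with $w_i$ equals its expected product with $\partial_{j_1}\cdots\partial_{j_L}w_i$. The latter function vanishes, because each walk misses one of these $L$ indices. Hence $\E\,w^\top T_L=0$. The same holds for $w_\star$.

Let $R^2=\E(F-f_L(x_{n+1}))^2=\E(w-w_\star)^\top\Km(w-w_\star)$. Then $R^2\ge\sigma^2\E|w-w_\star|^2$. By \eqref{e:quad},
\[
\loss(F)=\loss(w_\star^\top y)+R^2-2\E(w-w_\star)^\top(\kv-\Km w_\star).
\]
By \eqref{e:q}, $\kv-\Km w_\star=\pi_L(\Km-\nu I)\kv/\pi_L(-\nu)$. By \eqref{e:approx} and Lemma \ref{l:paths}, this vector is within $o(1)$ of $T_L/\pi_L(-\nu)$ in $L^2$. So the last term is at most $o(1)R\le o(1)(1+R^2)$ in absolute value. Proposition \ref{p:upper}(A) now gives \eqref{e:pyth}.
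\end{proof}

\section{Theorem \ref{t:main}: Global optimality at sublinear bandwidth}\label{s:main}

Set
\[
m=\lfloor d^{\varepsilon/20}\rfloor,\qquad n_0=\lceil n/m\rceil,\qquad\gamma=m^{-1/3}.
\]

\paragraph{Protocols.}
Players $u=0,\dots,m$ each hold $n_0$ demonstrations, with covariates $X_u$, and private randomness. The initial board $\Pi_0$ contains public randomness and everything held by player $0$. In round $\ell=1,\dots,L$, the players $t=1,\dots,m$ simultaneously post messages $M_t^\ell$, which extend the board to $\Pi_\ell$. The law of $M_t^\ell$ depends only on $\Pi_{\ell-1}$ and on what player $t$ holds. The prediction is a function of $\Pi_L$, a fresh query, and independent randomness.

The protocol has \emph{cost} $B$ if there are constants $B_t^\ell$ with sum $B$ such that the law of $M_t^\ell$ always has KL divergence at most $B_t^\ell$ from a reference law that depends only on $\Pi_{\ell-1}$. For example, one bit costs $\log2$.

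\paragraph{The idealized law.}
Let $\Psi(x)=(\sqrt{\lambda_j}\,\psi_j(x))_{k\le j\le2k}$, and let $\theta$ be a standard Gaussian vector of the same dimension. Call $X_u$ \emph{good} if $\|Q_j[X_u]-I\|\le\gamma$ for $k\le j\le2k$. Under the idealized law, the $X_u$ are independent and uniform conditioned on being good, and the query is uniform. The label at a point $x$ is $\ip{\theta,\Psi(x)}$ plus independent $\N(0,\sigma_0^2)$ noise.

\subsection{Proof of Theorem \ref{t:main}}

(A) Proposition \ref{p:sim} below gives a protocol of cost $O(m^8nb)$ that simulates $F$ up to total variation $O(1/m)$. Since $b\le d/m^{20}$, the cost is at most $nd/m^8$ for large $d$.

We pass to the idealized law. The players and the query hold $s=O(N)$ points in all. Let $\sigma_0^2\Sigma$ be the covariance, on these points, of the label noise plus the degrees above $2k$. Then $\Sigma$ has unit diagonal and $\E\|\Sigma-I\|_F^2\le s^2/N_{2k+1}=O(1/d)$. By Pinsker's inequality, $\N(0,\Sigma)$ and $\N(0,I)$ are within total variation $O(\|\Sigma-I\|_F)$. So replacing this part of the labels by independent noise changes the law by $O(d^{-1/2})$. By Lemma \ref{l:kernel}, conditioning on good covariates changes it by a superpolynomially small amount. Finally, the players can draw the part $f_<$ of degree below $k$ from public randomness and add it to their idealized labels.

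We obtain a prediction $F'$ and an idealized query label $y'$ such that $(F',y'+f_<(x_{n+1}))$ is within total variation $O(1/m)$ of $(F,y_{n+1})$. Clip both predictions to $[-\log d,\log d]$. The labels are Gaussian with bounded variance. So clipping raises the loss of $F$ by at most a superpolynomially small amount, and the two clipped losses differ by $O(m^{-1/2}\log^2d)$. Apply Proposition \ref{p:protocol} to the clipped $F'$ minus $f_<(x_{n+1})$. This gives $\loss(F)\ge\nu+e_L-O(\gamma)$.

(B) Run $F$ and the network $F^\star$ of Proposition \ref{p:upper} side by side. For every real $t$, the prediction $F^\star+t(F-F^\star)$ belongs to $\Tf_L(d^{1-\varepsilon/2})$. Put $R^2=\E(F-F^\star)^2$ and $c=\E(y_{n+1}-F^\star)(F-F^\star)$. By (A),
\[
\loss(F^\star)-2tc+t^2R^2\ge\nu+e_L-o(1),
\]
uniformly in $t$. Since $\loss(F^\star)=\nu+e_L+o(1)$, optimizing over $t$ gives $|c|\le o(1)R$. The left side at $t=1$ is $\loss(F)$. Now \eqref{e:pyth} follows from $\E(F^\star-f_L(x_{n+1}))^2=o(1)$. \qed

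\subsection{Key Lemmas}

\begin{proposition}[One layer takes one round]\label{p:sim}
Let $F\in\Tf_L(b)$ with $1\le b\le d$. There is an $L$-round protocol of cost $O(m^8nb)$ with the following property. If all demonstrations and the query are drawn from the Gaussian process, then its prediction and the query label are jointly within total variation $O(1/m)$ of $(F,y_{n+1})$.
\end{proposition}

\begin{proof}
\textbf{Assigning tokens.} Using public randomness, draw $n_0$ independent uniform positions in $[n]$, and let $\I_0$ be the resulting set. Split $[n]$ into $m$ consecutive blocks of size at most $n_0$, and let $\I_t$ be the $t$th block with $\I_0$ removed. Fill the positions in $\I_u$ with demonstrations of player $u$. The prompt has the right law and is independent of $\I_0$. We maintain the following after each round: player $t$ knows the histories in $\I_t$, the histories in $\I_0$ are public, and the history of the query can be sampled from the board.

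\textbf{Messages.} Fix a layer and a head, and write $\qq_i,\kk_i,\vv_i$ for the query, key and value of token $i$. Let $\V$ be the span of $\{\qq_i,\kk_i:i\in\I_0\}$. This subspace is public and has dimension at most $2n_0$. The superscript $\perp$ denotes the component orthogonal to $\V$. Player $s$ forms $g_s=\sum_{j\in\I_s}\vv_j\kk_j$ and posts the following.
\begin{enumerate}
\item[(i)] For each other player $t\ge1$ and for the query, a separate noisy copy of $g_s$. The copy lists the coordinates of $g_s$ in a public orthonormal basis adapted to $\V\oplus\V^\perp$. Each coordinate has independent Gaussian noise, of variance $1/(2mn)$ in $\V$ and $1/(2m^3)$ in $\V^\perp$.
\item[(ii)] For each $i\in\I_0$, the number $\sum_{j\in\I_s}M_{ij}\ip{\qq_i,\kk_j}\vv_j$ plus independent $\N(0,1/m)$ noise.
\end{enumerate}
It does this for every head, and it also posts the bit strings of its tokens. There is one exception. If, summed over the heads, $\sum_{j\in\I_s}\vv_j^2>mnb$ or $|g_s^\perp|^2>m^3nb$, then it first replaces all its values by zero.

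\textbf{Correctness.} Call a layer \emph{regular} if the sum of $\vv_j^2$ over all heads and demonstrations is at most $mnb$, and every head satisfies
\begin{equation}\label{e:regular}
\Bigl\|\sum_{i\le n}\qq_i^\perp(\qq_i^\perp)^\top\Bigr\|\le m^2,\qquad\Bigl\|\sum_{i\le n}\kk_i^\perp(\kk_i^\perp)^\top\Bigr\|\le m^2 .
\end{equation}
In a regular layer $|g_s^\perp|^2\le m^2\sum_{j\in\I_s}\vv_j^2$, so the exception does not occur.

For $i\in\I_0$, add the $m$ numbers in (ii) to the publicly known contribution of $\I_0$. The result is \eqref{e:head}, with noise of variance exactly $1$.

For $i\in\I_t$, player $t$ computes the contributions of $\I_0$ and $\I_t$ exactly. The mask is constant on $\I_t\times\I_s$ for $s\ne0,t$. Where it equals $1$, the player pairs $\qq_i$ with its noisy copy of $g_s$; this series converges almost surely. By \eqref{e:regular}, the resulting errors on $\I_t$ are centered Gaussian, with covariance at most
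\[
m\Bigl(\frac n{2mn}+\frac{m^2}{2m^3}\Bigr)I=I .
\]
Player $t$ knows this covariance, and adds private Gaussian noise to make it exactly $I$. (It adds nothing if this is impossible.) The query is treated in the same way. Different receivers and different heads use independent noise.

Thus in a regular layer, given the entire past, the new outputs have exactly the law \eqref{e:head}. We can therefore couple the protocol with a true run of the network, together with an independent $\I_0$, until the first layer that is not regular. In the true run, Markov's inequality and Lemma \ref{l:nystrom} show that such a layer occurs with probability $O(1/m)$.

\textbf{Cost.} For the $\V^\perp$ coordinates, use pure noise as the reference law. The divergence is $m^3|g_s^\perp|^2$, which sums over the heads to at most $m^6nb$. There are at most $m^2$ pairs of sender and receiver. Each layer has $O(m^2n_0b)$ other Gaussian coordinates. They have polynomially bounded means and inverse-polynomial variances, so each costs $O(\log d)$ against $\N(0,d^C)$ for a suitable constant $C$. The bits cost $O(nb)$. The total is $O(m^8nb)$.
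\end{proof}

\begin{proposition}[One round gains one step]\label{p:protocol}
Under the idealized law, every $L$-round protocol of cost $B\le nd/m^8$ has loss at least $\nu+e_L-O(\gamma)$.
\end{proposition}

\begin{proof}
Let $\beta=\sum_{k<j\le2k}\lambda_j$ and $\Lambda=1+\beta$, so that $\nu=\sigma_0^2+\beta$. Let $D_j$ be the projection onto the degree-$j$ coordinates, and put $D=D_k$. Let $\Psi_u$ be the matrix with rows $\Psi(x)$, $x\in X_u$. Let $P_u$ be the projection onto its row space, and put $P_u^\perp=I-P_u$. Since $X_u$ is good, $P_u$ has rank $n_0$ and
\begin{equation}\label{e:good}
\|\Psi_u\Psi_u^\top-\Lambda I\|\le\Lambda\gamma,\qquad\|P_uDP_u-P_u/\Lambda\|=O(\gamma).
\end{equation}
The second bound uses $\Psi_uD\Psi_u^\top=Q_k[X_u]$. Goodness is rotation invariant, so Schur's lemma gives
\begin{equation}\label{e:schur}
\bar P:=\E P_u=\sum_jp_jD_j,\qquad p_j\ge0,\qquad\sum_jp_jN_j=n_0 .
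\end{equation}

\medskip\noindent\textbf{Step 1: Moving the noise into the parameter.}
Let $\eta=\sigma_0^2/(\Lambda(1+\gamma))$, which is of constant order. Let $a_0,\dots,a_m$ be independent $\N(0,I/\eta)$ vectors, and put $\theta_u=\theta+\eta a_u$. Give player $u$ the pair $(X_u,P_u\theta_u)$ in place of its demonstrations. The player can compute $\Psi_u\theta_u$ and add private noise of covariance $\sigma_0^2I-\eta\Psi_u\Psi_u^\top\succeq0$. This reproduces the idealized labels, so we may assume that the protocol runs on the new inputs.

For the analysis only, introduce side information $\xi_u=\kappa\theta_u+\sqrt\kappa\,g_u$. The $g_u$ are independent standard Gaussian vectors, and $\kappa\in(0,m^{-2}]$ is chosen in Step 3. Let $\G_\ell$ be generated by $\theta$, all the $\xi_u$, and $\Pi_\ell$. Define
\[
s_u^\ell=\E[a_u\mid\G_\ell],\qquad J_u^\ell=\E|Ds_u^\ell|^2,\qquad\hat e_\ell=\frac N{N+\sum_{u=0}^mJ_u^\ell}.
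\]

The board depends on $\theta_u$ only through $P_u\theta_u$. So given $\G_\ell$, $X_u$ and $P_u\theta_u$, the vector $P_u^\perp\theta_u$ has its usual Gaussian posterior given $(\theta,\xi_u)$. Its covariance is $cP_u^\perp$ with $c=\eta/(1+\kappa\eta)$, and
\begin{equation}\label{e:perp}
\E[P_u^\perp a_u\mid\G_\ell,X_u,P_u\theta_u]=P_u^\perp\bar a_u,\qquad\bar a_u=\frac{\xi_u-\kappa\theta}{1+\kappa\eta}.
\end{equation}
The vector $\bar a_u$ is centered, independent of $X_u$, and has covariance at most $\kappa I$. Since $s_u^\ell=\E[P_ua_u+P_u^\perp\bar a_u\mid\G_\ell]$, every deterministic matrix $Z$ satisfies
\begin{equation}\label{e:apriori}
\E|Zs_u^\ell|^2\le2\|Z\|^2n_0/\eta+2\kappa\|Z\|_F^2 .
\end{equation}
In particular $J_u^\ell=O(n_0)$. For $t\ge1$ we have $s_t^0=\bar a_t$, so $J_t^0\le\kappa N$. Hence $\hat e_0\ge1-O(1/m)$.

\medskip\noindent\textbf{Step 2: Three identities.}
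Let $V_u$ consist of $\theta_u$, $X_u$ and the private randomness of player $u$. The $V_u$ are independent given $\G_0$. Each message has a density, with respect to its reference law, that depends only on the earlier board and on the sender's $V_u$. So the $V_u$ remain independent given $\G_\ell$. The conditional law of $V_u$ is its law given $\G_0$, reweighted by the densities of its own messages.

The same is true for $\G_{\ell,t}=\sigma(\G_{\ell-1},M_t^\ell)$. Given $\G_{\ell,t}$, the variable $V_t$ has the same law as given $\G_\ell$, and every other $V_u$ has the same law as given $\G_{\ell-1}$.

Let $\G$ be any of these $\sigma$-fields, and write $s_u=\E[a_u\mid\G]$. The conditional law of $\theta_u$ depends on $\theta$ only through the factor $\exp(-|\theta_u-\theta|^2/2\eta)$. So $s_u$ is smooth in $\theta$, with Jacobian
\begin{equation}\label{e:jac}
\nabla s_u=\Cov(a_u\mid\G)-I/\eta .
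\end{equation}
Let $Z$ be a bounded matrix that is a function of $X_t$, and let $u,u',t$ be distinct. Then
\begin{gather}
\E\,\theta^\top Zs_u=\E\,s_{u'}^\top Zs_u=\E\,a_t^\top Zs_u=0,\label{e:orth}\\
\E\,s_u^\top Zs_u=-\E\tr(Z\nabla s_u).\label{e:diag}
\end{gather}
For \eqref{e:orth}, conditional independence lets us replace each $s$ by the corresponding $a$. The vectors $\theta,a_0,\dots,a_m$ are centered, and are independent of each other and of $X_t$, so the expectations vanish. For \eqref{e:diag}, compute $\E\,a_u^\top Za_u$ in two ways. By independence it is $\E\tr Z/\eta$. By conditional independence it is $\E\,s_u^\top Zs_u+\E\tr(Z\Cov(a_u\mid\G))$. If $Z$ is deterministic, then \eqref{e:diag} and the vanishing of the first two terms in \eqref{e:orth} hold for all $u$ and all $u'\ne u$.

Finally, given all the $V_u$, all the $\xi_u$ and the board, $\theta$ is Gaussian. The gradient of its log-density is $-\theta+\sum_ua_u$. Let $U$ be a vector field that is smooth in $\theta$ and may depend on those other variables. If $U$ is square integrable and has integrable Jacobian, Gaussian integration by parts gives
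\begin{equation}\label{e:stein}
\E\Bigl\langle U,-\theta+\sum_ua_u\Bigr\rangle=-\E\tr\nabla U .
\end{equation}

\medskip\noindent\textbf{Step 3: Choosing $\kappa$.}
Let $\Gamma_u^\ell=\Cov(\theta_u\mid\G_\ell)-cI$ and $\Delta(\kappa)=-\E\tr\Gamma_u^\ell$. Conditioning on $(\theta,\xi_u)$ alone gives covariance $cI$. Conditioning further on the board, the other side information and $(X_u,P_u\theta_u)$ gives $cP_u^\perp$. Hence $0\le\Delta\le cn_0$. The other $\xi_{u'}$ do not affect $\Gamma_u^\ell$, by Step 2. So (F4) and $dc/d\kappa=-c^2$ give
\[
\Delta'=\E\|\Cov(\theta_u\mid\G_\ell)\|_F^2-c^2\tr I=\E\|\Gamma_u^\ell\|_F^2-2c\Delta .
\]
Thus $\int_0^{m^{-2}}\E\|\Gamma_u^\ell\|_F^2\,d\kappa=O(n_0)$. We can therefore fix $\kappa$ so that
\begin{equation}\label{e:pin}
\sum_{\ell=0}^L\sum_{u=0}^m\E\|\Gamma_u^\ell\|_F^2=O(m^3n_0).
\end{equation}

\medskip\noindent\textbf{Step 4: The board says little about $P_t$.}
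Fix $\ell,t\ge1$. From now on take $\G=\G_{\ell,t}$ and $P=P_t$. Then $s_t=s_t^\ell$, and $s_u=s_u^{\ell-1}$ for $u\ne t$. Define $\Gamma_u$ in the same way. The covariates $X_t$ are independent of $\G_0$. By the chain rule, each message adds at most its cost to the mutual information, so $I(X_t;\G)\le B$. Lemma \ref{l:hide} gives
\[
\E\|\E[P\mid\G]-\bar P\|_F^2=O(n_0/m^7).
\]
By \eqref{e:jac}, $\nabla s_u$ is $\Gamma_u/\eta^2$ plus a deterministic multiple of $I$. Also $\E(P-\bar P)=0$, and $\Gamma_u$ is $\G$-measurable. So for deterministic $Z,Z'$ of operator norm at most $1$, Cauchy--Schwarz and \eqref{e:pin} give
\begin{equation}\label{e:replace}
\sum_{u=0}^m\bigl|\E\tr\bigl(Z(P-\bar P)Z'\nabla s_u\bigr)\bigr|=O\Bigl(\sqrt{n_0/m^7}\cdot\sqrt{m\cdot m^3n_0}\Bigr)=O(n_0/m).
\end{equation}

\medskip\noindent\textbf{Step 5: One round.}
Write $J=J_t^\ell$ and $e=\hat e_{\ell-1}$. We show that
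\begin{equation}\label{e:round}
J\le\frac{n_0}{\nu+e}+O(\gamma n_0).
\end{equation}
Let $\approx$ denote equality up to $O(\gamma n_0)$. Put $A=eD+(I-D)$ and $\bar e=(e+\beta)/\Lambda$. By \eqref{e:good}, $\|PAP-\bar eP\|=O(\gamma)$. Define
\[
\rho=-\theta+\sum_{u\ne t}s_u,\qquad v=PDs_t,\qquad w=\eta Pa_t-PA\rho .
\]
We estimate $\E|v|^2$, $\E\ip{v,w}$ and $\E|w|^2$ in turn.

First, $\|DPD\|=\|PDP\|$, so \eqref{e:good} gives
\begin{equation}\label{e:vv}
\E|v|^2\le J/\Lambda+O(\gamma n_0).
\end{equation}

Second, by \eqref{e:perp},
\begin{align*}
\E\ip{v,Pa_t}&=J-\E\ip{Ds_t,DP^\perp\bar a_t}\approx J,\\
\E\ip{Av,a_t}&=\E\ip{v,PAPa_t}+\E\ip{v,PAP^\perp\bar a_t}\approx\bar eJ .
\end{align*}
Here we used $\E|DP^\perp\bar a_t|^2\le\kappa N=O(n_0/m)$ and $\E|PAP^\perp\bar a_t|^2\le\kappa n_0$. Apply \eqref{e:stein} to $U=Av$. For $u\ne t$, conditional independence replaces $a_u$ by $s_u$. Using \eqref{e:replace}, then \eqref{e:schur}, and then \eqref{e:diag} with $Z=D$, we get
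\[
\E\ip{Av,a_t+\rho}=-\E\tr(APD\nabla s_t)\approx-ep_k\E\tr(D\nabla s_t)=ep_kJ\approx0,
\]
because $p_k\le n_0/N=O(1/m)$. Hence $-\E\ip{v,PA\rho}\approx\bar eJ$, and
\begin{equation}\label{e:vw}
\E\ip{v,w}\approx(\eta+\bar e)J .
\end{equation}

Third, expand $\E|w|^2$. All cross terms vanish, by \eqref{e:orth} and the independence of $\theta$, $a_t$ and $P$. So
\[
\E|w|^2=\eta n_0+\tr(A\bar PA)+\sum_{u\ne t}\E\,s_u^\top APAs_u .
\]
Apply \eqref{e:diag} with $Z=A(P-\bar P)A$, and then \eqref{e:replace}. This shows that replacing $P$ by $\bar P$ changes the last sum by $O(n_0/m)$. Now $A\bar PA=e^2p_kD+\bar P(I-D)$. The matrix $\bar P(I-D)$ has trace at most $n_0$ and norm at most $n_0/N_{k+1}=O(1/(md))$. By \eqref{e:apriori}, its contribution to the sum is $O(n_0/m)$. By the definition of $e$, we have $N+\sum_{u\ne t}J_u^{\ell-1}\le N/e$. Therefore
\[
\E|w|^2\le\eta n_0+ep_kN+\tr\bigl(\bar P(I-D)\bigr)+O(n_0/m).
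\]
The two middle terms add up to $\tr(\bar PA)=\E\tr(PAP)\approx\bar en_0$. Thus
\begin{equation}\label{e:ww}
\E|w|^2\le(\eta+\bar e)n_0+O(\gamma n_0).
\end{equation}

Let $\tau=\Lambda(\eta+\bar e)=\nu+e+O(\gamma)$. Insert \eqref{e:vv}--\eqref{e:ww} into $2\ip{v,w}\le\tau|v|^2+|w|^2/\tau$. This gives $\tau J\le n_0+O(\gamma n_0)$, which is \eqref{e:round}.

\medskip\noindent\textbf{Step 6: Conclusion.}
Sum \eqref{e:round} over $t$ and add $J_0^\ell=O(n_0)$. We obtain
\[
\frac1{\hat e_\ell}\le1+\frac\alpha{\nu+\hat e_{\ell-1}}+O(\gamma).
\]
The map $e_{\ell-1}\mapsto e_\ell$ in \eqref{e:rec} is increasing and Lipschitz, so $\hat e_L\ge e_L-O(\gamma)$.

Let $\hat\theta$ be any square integrable function of $\Pi_L$. Apply \eqref{e:stein} to $U=D_j(\theta-\hat\theta)$, and replace $a_u$ by $s_u^L$. Cauchy--Schwarz and \eqref{e:orth} give the van Trees inequality
\[
\E|D_j(\theta-\hat\theta)|^2\ge\frac{N_j^2}{N_j+\sum_u\E|D_js_u^L|^2}.
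\]
For $j=k$ the right side is $N\hat e_L$. For $j>k$, \eqref{e:apriori} bounds the sum in the denominator by $O(N+N_j/m)=O(N_j/m)$. So the right side is at least $N_j(1-O(1/m))$.

Now take a prediction of finite loss. By Jensen's inequality we may average out its independent randomness. Expand it in spherical harmonics of the query, and write its degree-$j$ part as $\ip{D_j\hat\theta,\Psi(x)}$ whenever $\lambda_j>0$. By Bessel's inequality, the loss is at least
\[
\sigma_0^2+\sum_{j=k}^{2k}\frac{\lambda_j}{N_j}\E|D_j(\theta-\hat\theta)|^2\ge\sigma_0^2+\beta+e_L-O(\gamma).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:nystrom}
Let $w_1,\dots,w_n$ be fixed vectors in the unit ball of a Hilbert space, and let $\Sigma=\sum_iw_iw_i^\top$. Sample $n_0$ of them independently and uniformly. With probability at least $1-2n\exp(-m/10)$, every $z$ orthogonal to the sample satisfies $z^\top\Sigma z\le m^2|z|^2$.
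\end{lemma}

\begin{proof}
Work in the span of the $w_i$, and let $R=(\Sigma+m^2I)^{-1/2}$. Let $\hat\Sigma$ be the sum of $\frac n{n_0}ww^\top$ over the sample. Then $R\hat\Sigma R$ is a sum of independent positive semidefinite matrices of norm at most $1/m$, and its mean is $R\Sigma R\preceq I$. By (F2), with the stated probability $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+m^2I)$. Evaluate this at $z$ and use $\hat\Sigma z=0$.
\end{proof}

\begin{lemma}\label{l:hide}
Under the idealized law, every $\sigma$-field $\G$ satisfies
\[
\E\|\E[P_t\mid\G]-\bar P\|_F^2=O\bigl((1+I(X_t;\G))/d\bigr).
\]
\end{lemma}

\begin{proof}
Markov's inequality for polynomials gives $|Q_j'|\le j^2$ on $[-1,1]$. Hence
\[
|\psi_j(x)-\psi_j(x')|^2=2-2Q_j(\ip{x,x'})\le j^2|x-x'|^2 .
\]
Let $X,X'$ be good, with feature matrices $\Psi,\Psi'$ and projections $P,P'$. Then
\[
(I-P')P=(I-P')(\Psi-\Psi')^\top(\Psi\Psi^\top)^{-1}\Psi ,
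\]
and $\|P-P'\|_F^2=\|(I-P')P\|_F^2+\|(I-P)P'\|_F^2$. By \eqref{e:good}, it follows that $\|P-P'\|_F=O(\|X-X'\|_F)$.

Fix $Z$ with $\|Z\|_F=1$. Extend $X\mapsto\tr(Z^\top P)$ from the good set to an $O(1)$-Lipschitz function on the product of spheres. Let $\mu$ be the uniform measure on this product, and let $\mu_0$ be the law of $X_t$. The good set has $\mu$-measure at least $1/2$, so any law $\mu'$ on it satisfies $\KL(\mu'\|\mu)\le\KL(\mu'\|\mu_0)+\log2$. Apply (F3) to $\mu'$ and to $\mu_0$, and take the supremum over $Z$. This gives
\[
\|\E_{\mu'}P-\bar P\|_F^2=O\bigl((1+\KL(\mu'\|\mu_0))/d\bigr).
\]
Take $\mu'$ to be the conditional law of $X_t$ given $\G$, and average.
\end{proof}

\section{Background}\label{s:background}
We use the following standard results. Here $C$ is an absolute constant.
\begin{enumerate}
\item[(F1)] \textbf{Spherical harmonics.} The harmonics of different degrees are orthogonal, and they form inequivalent irreducible representations of the orthogonal group. Their dimensions $N_j$ increase with $j$. There are maps $\psi_j$ into the unit sphere of $\R^{N_j}$, whose coordinates span the harmonics of degree $j$, with $\ip{\psi_j(x),\psi_j(x')}=Q_j(\ip{x,x'})$ and $\E\psi_j\psi_j^\top=I/N_j$. For independent uniform $x,x'$ and $p\ge2$, hypercontractivity \citep{beckner} gives $\|Q_j(\ip{x,x'})\|_{L^p}\le(p-1)^{j/2}N_j^{-1/2}$.
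\item[(F2)] \textbf{Sums of random matrices.} Let $Y_i$ be independent positive semidefinite $r\times r$ matrices with sum $Y$. For $p\ge1$, \citet[Theorem A.1]{cgt} gives
\[
\bigl(\E\|Y\|^p\bigr)^{1/p}\le2\|\E Y\|+C(p+\log r)\bigl(\E\max_i\|Y_i\|^p\bigr)^{1/p}.
\]
If $\|Y_i\|\le1/m$ and $\E Y\preceq I$, the matrix Bernstein inequality \citep{tropp} gives $\Pr(\|Y-\E Y\|>1/2)\le2r\exp(-m/10)$.
\item[(F3)] \textbf{Concentration.} Let $\mu$ be uniform on a product of unit spheres of $\R^d$, and let $\varphi$ be $1$-Lipschitz for the Euclidean distance. Then $\log\E_\mu\exp(t(\varphi-\E_\mu\varphi))\le Ct^2/d$ \citep{ledoux}. By the variational formula for relative entropy, $|\E_{\mu'}\varphi-\E_\mu\varphi|^2\le4C\KL(\mu'\|\mu)/d$ for every law $\mu'$.
\item[(F4)] \textbf{Derivative of the posterior variance.} Let $U$ be a random vector with all moments finite, and let $W$ be any random variable. Let $\xi=\kappa U+\sqrt\kappa\,g$, where $g$ is an independent standard Gaussian vector. Then $\frac d{d\kappa}\E\tr\Cov(U\mid\xi,W)=-\E\|\Cov(U\mid\xi,W)\|_F^2$ \citep{payaro}.
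\item[(F5)] \textbf{Gauss quadrature.} The polynomials \eqref{e:pi} are orthogonal for the semicircle law $\omega$ with center $1+\alpha$ and radius $2\sqrt\alpha$. The eigenvalues of $\mathsf J_L$ are $t_1,\dots,t_L$, and $\int g\,d\omega=[g(\mathsf J_L)]_{11}$ for every polynomial $g$ of degree at most $2L-1$.
\end{enumerate}

\end{document}
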